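\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Srep}{S_{\rm rep}}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE\bf Distinguishing Infections by Counting Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A phone virus may travel by Bluetooth or by e-mail, and the right response
depends on which. Milling, Caramanis, Mannor and Shakkottai proved that one
snapshot of a few infected nodes identifies the network responsible, provided
that both candidates satisfy a \emph{speed} and a \emph{spread} condition, and
that grids and Erd\H{o}s--R\'enyi graphs satisfy them. Their argument rests on
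Kesten's quantitative shape theorem, on first-passage percolation on trees, and
on neighborhood and diameter estimates for random graphs.

We prove the same theorem without any of these inputs. A first-moment count of
paths does most of the work, and nothing deeper than the Chernoff bound is
needed. The proof also uses less data: two reports suffice to rule out an
Erd\H{o}s--R\'enyi graph, and any diverging number to rule out a grid.
\end{abstract}

\section{Introduction}

A population is usually connected in several ways at once. People share
households and workplaces; phones exchange messages and also pass within radio
range of each other. Stopping an outbreak means cutting the right links, so one
first has to learn which network carries it. The evidence may be no more than a
short list of cases, with no infection times.

Milling, Caramanis, Mannor and Shakkottai \cite{MCMS} proposed a simple rule:
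choose the network on which the cases fit in the smaller ball, measured relative
to the diameter. Their main result says that this rule is asymptotically correct.
The purpose of this paper is to give that result a short, self-contained proof.

\subsection{Setting and Results}

The result has two parts. The first \cite[Theorem 3.1]{MCMS} says that the rule
succeeds if infections move at bounded speed and random sets are spread out. The
second \cite[Propositions 1--4]{MCMS} says that grids and Erd\H{o}s--R\'enyi
graphs have these two properties. The first part is a single chain of
inequalities, which we cannot shorten and simply repeat. All of the probabilistic
work lies in the second part, and that is what we simplify. Both parts are proved
in Theorem~\ref{thm:main}.

\begin{itemize}
\item[(i)] \textbf{One count for both conditions.} If there are only
exponentially many paths of each length, then no long path from the source is
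fast, and no short path joins two random nodes (Lemma~\ref{lem:count}). This
replaces the shape theorem \cite{Kesten}, the comparison with percolation on a
tree \cite{BP}, and the neighborhood estimate of \cite{CL}.

\item[(ii)] \textbf{Grids.} A random set meets every cell of a coarse partition,
so it comes close to the antipode of every possible center. This gives the spread
condition with any constant below $1$, which is best possible. A separate short
induction recovers the particular speed constant that \cite{MCMS} takes from the
shape theorem.

\item[(iii)] \textbf{Erd\H{o}s--R\'enyi graphs.} The count leaves only the size
and diameter of the giant component to be bounded. These are quoted in
\cite{MCMS} (see \cite{Durrett}); we get both from one breadth-first search.
\end{itemize}

\subsection{Related Work}

The model, the algorithms and the two conditions are those of \cite{MCMS}. Our
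numbering and comparisons refer to its arXiv version of September 2013. Later
papers analyze different tests: Meirom et al.\ \cite{Meirom} use local counts to
cope with false reports, and Khim and Loh \cite{KL} use permutation tests to
dispense with independent neighborhoods.

On the technical side, our tools are standard, and the contribution is to show
that they suffice. Path counting is classical, both in first-passage percolation
\cite{ADH} and for distances in random graphs. The closest statement for
epidemics is due to Sridhar, Routtenberg and Poor
\cite[Proposition III.1]{SRP}, who bound the speed by $3\Delta$ on graphs of
maximum degree $\Delta$. We feed a graph search with independent coin flips as
Krivelevich and Sudakov do \cite{KS}, and we bound a diameter by growing balls to
linear size as Diskin and Krivelevich do \cite{DK}.

Lemma~\ref{lem:laplace} is a Laplace-transform version of Aldous's inequality
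$\operatorname{Var}T\le\E T$ \cite{Aldous}. The function $h$ in its proof, and
the identity satisfied by the decrements of $h$, come from his argument. On the
lattice, lower-tail bounds are known for far more general edge times
\cite{Kesten,DKub}, with longer proofs. The reflection used with the lemma is
also a standard device.

\subsection{Outline of the Paper}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:compare} states and
proves the main theorem. Section~\ref{sec:random} records what the same estimates
give when the alternative to an infection is a random sickness.

\section{The Model}\label{sec:model}

A family of graphs gives, for each size parameter $n$, a possibly random finite
connected graph $G$. We write \emph{whp} for ``with probability tending to $1$ as
$n\to\infty$'', where the probability includes the choice of $G$. Paths are
simple and have a direction, and logarithms are natural.

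\subsection{Objective}

Two graphs $G_1$ and $G_2$ on the same population are known, and an infection
spreads on one of them. We see the set $\Srep$ of nodes that report being
infected at time $t$, and we must name the graph. Throughout,
$t=t(n)\to\infty$.

\subsection{Infection Model}

The edges carry independent exponential times of mean $1$. The passage time
$T(u,v)$ is the least total time of a path from $u$ to $v$. The source $o$ is a
uniformly random node, and the infected set is
\[
S=\{v: T(o,v)\le t\}.
\]
Each node of $S$ joins $\Srep$ independently with probability $q$, which may
depend on $n$.

\subsection{Graph Structure}

As in \cite{MCMS}, the graphs have \emph{independent neighborhoods}: their nodes
are labeled independently and uniformly at random, and equal labels are
identified. We use only the following consequence.
\begin{quote}
(I) On the graph that does not carry the infection, $\Srep$ is a uniformly random
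set of nodes, conditionally on that graph and on $|\Srep|$.
\end{quote}

There are two concrete families. The \emph{grid} is the torus
$(\mathbb Z/L\mathbb Z)^d$, with $d\ge1$ fixed and $n=L^d$. The
\emph{Erd\H{o}s--R\'enyi graph} is the largest component of $G(n,c/n)$, with
$c>1$ fixed. Since the latter has fewer than $n$ nodes, we follow the convention
of \cite{MCMS}: the source and the random set in (I) are drawn from the
component, and any reports in excess of its size are discarded.

\section{Graph Comparison Problem}\label{sec:compare}

Let $B(v,r)$ be the set of nodes within $r$ hops of $v$. Let $\Rad(G,U)$, called
RadiusBall in \cite{MCMS}, be the least $r$ such that some $B(v,r)$ contains $U$.
It increases with $U$ and is at most $\diam(G)$.

\begin{definition}
A family satisfies the \emph{speed condition} with constant $s$ if
$\Rad(G,S)<st$ whp for every sequence $t\to\infty$. It satisfies the \emph{spread
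condition} with constants $b,\beta>0$ if $\diam(G)=\Omega(\log n)$ whp, and a
uniformly random set $U$ of more than $\beta\log n$ nodes has
$\Rad(G,U)>b\diam(G)$ whp.
\end{definition}

A uniform set of at least $k$ nodes contains a uniform set of exactly $k$ nodes.
A lower bound on $\Rad$ for one size therefore holds for all larger sizes,
including random ones.

\subsection{The Comparative Ball Algorithm}

The algorithm of \cite{MCMS} computes the scores
\[
x_i=\frac{\Rad(G_i,\Srep)}{\diam(G_i)},\qquad i=1,2.
\]
It returns $G_1$ if $x_1\le x_2$, and $G_2$ otherwise.

\subsection{Main Result: General Graphs}

Below, $\mu$ is the speed of the infection along an axis of $\mathbb Z^d$. Its
definition is recalled in Section~\ref{sec:mu}.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] For $i=1,2$, let $G_i$ come from a family that satisfies both
conditions with constants $s_i,b_i,\beta_i$. Suppose that
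$|\Srep|>\max(\beta_1,\beta_2)\log n$ whp. If the infection spreads on $G_1$ and
$t<b_2\diam(G_1)/s_1$ whp, then the algorithm returns $G_1$ whp. The same holds
with the indices exchanged.

\item[(b)] Grids satisfy both conditions, with any $s>\min(2ed,\,d\mu)$, any
$b<1$ and any $\beta>0$.

\item[(c)] Erd\H{o}s--R\'enyi graphs satisfy both conditions, with any $s>ec$,
some $b=b(c)>0$ and any $\beta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a), following \cite{MCMS}]
Let the infection spread on $G_1$. Apply the speed condition on $G_1$ to
$S\supseteq\Srep$, and apply the spread condition on $G_2$ using (I). Then whp
\[
x_1<\frac{s_1t}{\diam(G_1)}<b_2<x_2 .
\]
The inequalities are strict, so the other case is symmetric.
\end{proof}

\subsection{Speed and Spread Conditions: Grids and Erd\H{o}s--R\'enyi Graphs}

We turn to (b) and (c). One estimate serves both families.

\begin{lemma}\label{lem:count}
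Let $\delta>0$ and $\lambda>1$ be constants. Suppose that $G$ has at least
$\delta n$ nodes whp, and that for every $k\ge1$ the expected number of $k$-edge
paths in $G$ is at most $n\lambda^k$. Then:
\begin{enumerate}
\item[(a)] The speed condition holds with every $s>e\lambda$.
\item[(b)] For every $0<\alpha<1/2$, a uniformly random set $U$ of two or more
nodes has $\Rad(G,U)>\alpha\log n/\log\lambda$ whp.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $k=\lceil st\rceil$, and call a $k$-edge path \emph{fast} if its total
time is at most $t$. The joint density of its edge times is at most $1$, so a
given path is fast with probability at most the volume $t^k/k!$ of a simplex.

If $\Rad(G,S)\ge st$, some infected node is at least $k$ hops from $o$. The first
$k$ edges of the route that infected it form a fast path starting at $o$. When
$G$ has at least $\delta n$ nodes, each is the source with probability at most
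$1/(\delta n)$. Using $k!\ge(k/e)^k$, we get
\[
P\bigl(\Rad(G,S)\ge st\bigr)
\le o(1)+\frac{n\lambda^k}{\delta n}\cdot\frac{t^k}{k!}
\le o(1)+\frac1\delta\Bigl(\frac{e\lambda}{s}\Bigr)^{k}\longrightarrow0 .
\]

(b) We may take $|U|=2$. If the bound fails, the two nodes are joined by a path
with at most $r=\lfloor2\alpha\log n/\log\lambda\rfloor$ edges. The expected
number of such paths in $G$ is at most
$n\sum_{k\le r}\lambda^k=O(n^{1+2\alpha})=o(n^2)$. Whp there are at least
$\delta n(\delta n-1)$ ordered pairs to choose from, so the failure probability
tends to $0$.
\end{proof}

\subsubsection{$d$-Dimensional Grids}

The grid has at most $n(2d)^k$ paths with $k$ edges, so
Lemma~\ref{lem:count}(a) gives the speed condition for every $s>2ed$. Its
diameter is $d\lfloor L/2\rfloor\ge dL/3$, which is $\Omega(\log n)$. The next
statement gives the spread condition.

\begin{proposition}\label{prop:grid}
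Fix $0<b<1$, and let $U$ be a uniformly random set of $k$ nodes of the grid,
where $k\to\infty$. Then $\Rad(G,U)>b\diam(G)$ whp.
\end{proposition}

\begin{proof}
Fix an integer $J>3/(1-b)$, and cut each coordinate cycle into $J$ arcs of
$\lfloor L/J\rfloor$ or $\lceil L/J\rceil$ nodes. This divides the grid into
$J^d$ cells, each of diameter at most $dL/J<(1-b)\diam(G)$. For $L\ge J$, each
cell holds at least a fraction $(2J)^{-d}$ of the nodes. Hence $U$ misses some
cell with probability at most $J^d(1-(2J)^{-d})^k\to0$.

Suppose that $U$ meets every cell. Any node $v$ has an antipode at distance
$\diam(G)$. A node of $U$ in the cell of that antipode is more than $b\diam(G)$
hops from $v$.
\end{proof}

Taking $b=3/4$ gives the bound $\Rad(G,U)>n^{1/d}/4$ of
\cite[Proposition 2]{MCMS}. This proves Theorem~\ref{thm:main}(b) apart from the
alternative speed constant $d\mu$, which we treat in Section~\ref{sec:mu}.

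\subsubsection{Erd\H{o}s--R\'enyi Graphs and Bounded Degree Graphs}

The expected number of $k$-edge paths in $G(n,c/n)$ is at most
$n^{k+1}(c/n)^k=nc^k$. What remains is the following well-known fact, which we
prove so that nothing is left to citation.

\begin{proposition}\label{prop:giant}
For $c>1$ there are $\delta,C>0$ such that whp the largest component $G$ of
$G(n,c/n)$ has at least $\delta n$ nodes and $\diam(G)\le C\log n$.
\end{proposition}

\begin{proof}
Choose $\delta>0$ with $(1-2\delta)c>1+\delta$. Run breadth-first search from a
node $v$. Each step processes the earliest discovered node that is still
unprocessed, testing it for an edge to every undiscovered node. If no node is
waiting, the step first restarts the search by discovering the lowest-numbered
undiscovered node. No pair is tested twice, so we may read the outcomes from a
sequence of independent coin flips with success probability $c/n$.

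Let $D_m$ be the number of nodes discovered after $m\le\delta n$ steps. If
$D_m<(1+\delta)m$, then at least $(1-2\delta)n$ nodes are undiscovered, and each
has been tested against all $m$ processed nodes. So the first
$\lceil(1-2\delta)nm\rceil$ flips contain fewer than $(1+\delta)m$ successes,
against a mean of at least $(1-2\delta)cm$. By the Chernoff bound this has
probability at most $e^{-\kappa m}$, with $\kappa=\kappa(c,\delta)>0$. Put
$m_0=\lceil(2/\kappa)\log n\rceil$. A union bound shows that whp
\begin{equation}\label{eq:grow}
D_m\ge(1+\delta)m\qquad\text{for every $v$ and all $m_0\le m\le\delta n$.}
\end{equation}

Assume \eqref{eq:grow}. The search does not restart in steps
$m_0+1,\dots,\lfloor\delta n\rfloor$, so for large $n$ the largest component has
at least $m_0$ nodes. Thus $|B(v,m_0)|\ge m_0$ for every $v$ in $G$. The first
$|B(v,r)|$ steps from $v$ process exactly $B(v,r)$ and discover exactly
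$B(v,r+1)$. By \eqref{eq:grow}, from radius $m_0$ on, the ball grows by a factor
of at least $1+\delta$ per hop until its size exceeds $\delta n$. Hence
\[
|B(v,R)|>\delta n\quad\text{for all $v$ in $G$, where }
R=m_0+\Bigl\lceil\frac{\log n}{\log(1+\delta)}\Bigr\rceil .
\]
In particular $G$ has more than $\delta n$ nodes. Finally, take every
$(2R+1)$-th node of a shortest path of length $\diam(G)$, starting at one end.
The balls of radius $R$ around these nodes are disjoint, so there are at most
$1/\delta$ of them. Therefore $\diam(G)\le(2R+1)/\delta=O(\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Lemma~\ref{lem:count} now applies with $\lambda=c$, and its first part is the
speed condition. By its second part, for $|U|\ge2$ and $0<\alpha<1/2$, whp
\[
\diam(G)\ge\Rad(G,U)>\frac{\alpha\log n}{\log c}
\ge\frac{\alpha}{C\log c}\,\diam(G).
\]
This gives both halves of the spread condition.
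\end{proof}

The case $\alpha=1/3$ is the bound of \cite[Proposition 4]{MCMS}, obtained here
from two nodes instead of order $\log n$.

The same proof shows that connected $n$-node graphs of bounded degree satisfy the
speed condition, and also the spread condition if their diameter is $O(\log n)$.
A side remark in \cite{MCMS} asserts the spread condition for all bounded-degree
graphs, but some restriction is needed. Attach a path of $\lfloor\sqrt n\rfloor$
nodes to a balanced binary tree on the remaining nodes. A random set of
$O(\log n)$ nodes avoids the path whp. Its radius is then $O(\log n)$, while the
diameter is at least $\lfloor\sqrt n\rfloor$.

\subsection{The Speed Constant on the Grid}\label{sec:mu}

Proposition 1 of \cite{MCMS} asserts the speed condition with $s=1.1\,d\mu$ for
some constant $\mu$. In that form it is already proved. The proof in \cite{MCMS},
however, takes $\mu$ to be the true speed along an axis, and we now recover this
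value as well.

Let $\mathbf e_1$ be the first unit vector of $\mathbb Z^d$. The sequence
$\E T(0,j\mathbf e_1)$ is subadditive, and the axis speed $\mu$ is defined by
\begin{equation}\label{eq:mu}
\frac1\mu=\lim_{j\to\infty}\frac{\E T(0,j\mathbf e_1)}{j}
=\inf_{j\ge1}\frac{\E T(0,j\mathbf e_1)}{j}.
\end{equation}
The count in Lemma~\ref{lem:count}(a) gives
$P\bigl(T(0,j\mathbf e_1)<j/(6d)\bigr)\le(e/3)^j$, so $\mu\le6d$ is finite.

The time to cross a single path with $k$ edges has Laplace transform
$(1+a)^{-k}$. The next lemma says that every passage time obeys this formula as
an upper bound, with $k$ replaced by the mean.

\begin{lemma}\label{lem:laplace}
For nodes $u,v$ of a finite connected graph and any $a>0$,
\[
\E\,e^{-aT(u,v)}\le(1+a)^{-\E T(u,v)} .
\]
\end{lemma}

\begin{proof}
For a nonempty set $A$ of nodes, put $T_A=\min_{w\in A}T(w,v)$, $h(A)=\E T_A$ and
$\varphi(A)=\E e^{-aT_A}$. We show that $(1+a)^{h(A)}\varphi(A)\le1$ by downward
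induction on $|A|$. This is clear if $v\in A$.

Otherwise let $N\ge1$ edges leave $A$, and let $A_i$ be $A$ together with the
outer end of the $i$th edge. The first of these edges is crossed after an
exponential time of rate $N$, and independently of that time it is equally likely
to be any of them. By memorylessness,
\[
h(A)=\frac1N+\frac1N\sum_i h(A_i),\qquad
\varphi(A)=\frac1{N+a}\sum_i\varphi(A_i).
\]
The numbers $g_i=h(A)-h(A_i)$ are nonnegative because $T_{A_i}\le T_A$, and they
sum to $1$ by the first identity. So $g_i\in[0,1]$, and convexity gives
$(1+a)^{g_i}\le1+ag_i$. By the second identity and the induction hypothesis,
\[
(1+a)^{h(A)}\varphi(A)\le\frac{\sum_i(1+a)^{g_i}}{N+a}
\le\frac{\sum_i(1+ag_i)}{N+a}=1 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:mu}
The grid satisfies the speed condition with every $s>d\mu$.
\end{proposition}

\begin{proof}
Choose $\varepsilon>0$ with $(1+\varepsilon)d\mu<s$, and put
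$m=\lceil(1+\varepsilon)\mu t\rceil$. It suffices to show that $\Rad(G,S)\le dm$
whp. If $L\le2m+1$, this holds because $\diam(G)\le dm$.

Otherwise, view the box $\Lambda=\{-m,\dots,m\}^d$ around the source as a
subgraph of both the grid and $\mathbb Z^d$. Write $T_\Lambda$ for passage times
inside $\Lambda$, and $T$ for those in $\mathbb Z^d$. If the infection has left
$\Lambda$, then $T_\Lambda(0,x)\le t$ for some $x$ with $\|x\|_\infty=m$. Fix
such an $x$; by symmetry assume that its first coordinate is $m$. Reflection in
the face of $\Lambda$ given by that coordinate fixes $x$ and swaps $0$ with
$2m\mathbf e_1$. With the triangle inequality and \eqref{eq:mu}, this gives
\[
\E T_\Lambda(0,x)\ge\E T(0,x)
=\frac{\E T(0,x)+\E T(x,2m\mathbf e_1)}2
\ge\frac{\E T(0,2m\mathbf e_1)}2\ge\frac m\mu\ge(1+\varepsilon)t .
\]
Markov's inequality and Lemma~\ref{lem:laplace} with $a=\varepsilon$ yield
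\[
P\bigl(T_\Lambda(0,x)\le t\bigr)
\le e^{\varepsilon t}(1+\varepsilon)^{-(1+\varepsilon)t}=e^{-\gamma t},
\qquad \gamma=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon>0 .
\]
There are $O(t^d)$ choices of $x$, so whp $S\subseteq\Lambda\subseteq B(o,dm)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Infection vs.\ Random Sickness}\label{sec:random}

In a random sickness, the nodes of $G$ report independently with a common
probability. The Threshold Ball Algorithm of \cite{MCMS} declares an infection
when $\Rad(G,\Srep)\le m$, and a random sickness otherwise. The two conditions
determine a range of valid thresholds.

\begin{theorem}
Let $G$ satisfy both conditions with constants $s,b,\beta$, and let
$st\le m\le b\diam(G)$ whp. Suppose that the random sickness produces more than
$\beta\log n$ reports whp. Then both error probabilities tend to $0$.
\end{theorem}

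\begin{proof}
Under an infection, $\Rad(G,\Srep)<st\le m$ whp. Under a random sickness, $\Srep$
is uniform given its size, so $\Rad(G,\Srep)>b\diam(G)\ge m$ whp.
\end{proof}

On the grid, for example, the threshold $m=0.9\diam(G)$ works for all
$t\le0.9\diam(G)/s$. It requires knowledge of neither $t$ nor $q$. The theorems
of \cite[Section 4]{MCMS}, which are phrased in terms of the expected infection
size and also cover a Steiner tree test, are separate from the main result, and
we do not reprove them.

\section{Conclusions}

The Comparative Ball Algorithm succeeds because the reports are close together on
the true network and far apart on the other. Counting paths proves the first fact
on grids and Erd\H{o}s--R\'enyi graphs alike, and it proves the second whenever
the diameter is logarithmic. On grids the second follows from a partition into
cells. The shape theorem is not needed, even for the speed constant that was
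originally drawn from it. Finally, since the proof of
Theorem~\ref{thm:main}(a) uses the spread bound only on the wrong graph, two
reports suffice when that graph is Erd\H{o}s--R\'enyi, and any diverging number
suffices when it is a grid.

\end{document}
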